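# BCE vs. CE with More Classes than Feature Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xiao and Shen (2025) state that, with weight decay on unconstrained features, binary cross-entropy (BCE) is minimized by a self-dual simplex whenever the feature dimension $d$ and the class number $K$ satisfy $d\ge K-1$. We determine the global minimizers throughout the range $K/2\le d\le K-2$, where no such simplex exists, for all sufficiently small weight decay and a free or weakly penalized bias. The minimizer is unique up to symmetry. It consists of $K-d$ antipodal pairs and one regular simplex, displaced along a common axis. Cross-entropy (CE) with a penalized bias has the same limiting geometry, with features and classifiers exchanged. Equal norms and self-duality both fail unless $K=2d$. The proof rests on a sharp nuclear norm inequality with constant $K-1+\sqrt{2(K-d)/K}$. We also correct the statement for $d\ge K-1$. For $d\ge K$ it holds exactly up to an explicit threshold on the bias decay, and we give the minimizer on both sides. For $d=K-1$ the class centers need not even be equidistant.

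## 1. Introduction

A linear classifier for $K$ classes turns a feature $h\in\mathbb R^d$ into decision scores $z=Wh-b$, where $W=[w_1,\dots,w_K]^T$. For a sample of class $k$, the CE and BCE losses are

$$
\mathcal L_{\rm ce}(z,k)=\log\Big(1+\sum_{j\ne k}e^{z_j-z_k}\Big),\qquad 
\mathcal L_{\rm bce}(z,k)=\log(1+e^{-z_k})+\sum_{j\ne k}\log(1+e^{z_j}).\tag{1}
$$

When $d\ge K-1$, minimizing CE produces neural collapse (NC): each class shrinks to a point, these points form a simplex equiangular tight frame (ETF), and the classifiers align with them (Papyan et al., 2020; Zhu et al., 2021). The main theorem of Li et al. (2025) asserts the same for BCE, and they leave the case of more classes open.

With fewer dimensions, the usual convex relaxation is no longer tight. The closest exact results in this range constrain every vector to the unit sphere (Jiang et al., 2024; Alcala et al., 2026). Under weight decay, the loss also chooses the $2K$ norms, and this changes the answer.

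We study two questions. **Q1.** What are the global minimizers of BCE and CE with weight decay when $d<K-1$? **Q2.** When $d\ge K-1$, for which decay parameters does BCE lead to NC? Our contributions are the following.

1. For every $K/2\le d\le K-2$ and all sufficiently small weight decay, we find the exact geometry of the BCE minimizer with a free or weakly penalized bias. This extends the solved range from $K\le d+1$ to $K\le2d$.
2. We obtain the corresponding result for CE with a penalized bias. Its limiting score matrix is the transpose of that of BCE.
3. We solve the rank-constrained maximum-margin problem behind both results, including its equality case.
4. We show that the theorem of Li et al. needs a condition on the bias decay. We give the sharp condition for $d\ge K$, and we identify a minimizing geometry at $d=K-1$ that is not a regular simplex.

## 2. Related works

### 2.1 CE vs. BCE

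Zhou et al. (2022) extend the CE theorem of Zhu et al. (2021) to losses with a contrastive property. Li et al. (2025) treat BCE in the same model. Li et al. (2026) treat class-wise averaged losses on imbalanced data, with normalized vectors and $d\ge K-1$. They also remark that removing the BCE bias destroys the alignment of features and classifiers.

Tirer and Bruna (2022) show that bias regularization changes the optimal geometry for the squared loss. Lee et al. (2024) find simplices shifted in opposite directions for the sigmoid contrastive loss on the sphere. The same shape appears in our Theorem 3.3(ii).

### 2.2 Neural collapse

We use the unconstrained features, or layer-peeled, model (Mixon et al., 2022; Fang et al., 2021). For CE on the sphere, Lu and Steinerberger (2022) study $K\to\infty$, and Jiang et al. (2024) reduce the zero-temperature limit to *softmax codes*. The latter also report that weight decay gives unequal feature norms in experiments with many classes.

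The closest work is Alcala et al. (2026). For $d+2\le K\le2d$, they classify the softmax codes and prove that the zero-temperature minimizers are self-dual. Among these codes, low temperature selects $K-d-1$ antipodal pairs and an orthogonal centered simplex. We minimize over all configurations at positive weight decay, and for $K<2d$ the answer is different.

Several of our tools are established:

- the factorization formula for the nuclear norm (Srebro et al., 2004), and the associated optimality certificate (Zhu et al., 2021);
- the passage from weak regularization to maximum margin (Rosset et al., 2003; Thrampoulidis et al., 2022);
- symmetric criticality (Palais, 1979);
- the curvature estimate for the logistic loss (Bach, 2010);
- Schur complements of nonnegative matrices (Meyer, 1989).

The vector $y$ in Section B plays the role that Radon's theorem plays in Alcala et al. (2026).

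## 3. Main results

### 3.1 Preliminary

Each class has $n$ samples. For either loss in (1), consider

$$
f(W,H,b)=\frac1{nK}\sum_{k,i}\mathcal L(Wh_i^{(k)}-b,k)+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2+\frac{\lambda_b}2\|b\|^2,\tag{2}
$$

where $\lambda_W,\lambda_H>0$ and $\lambda_b\ge0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Put $J=\mathbf 1\mathbf 1^T$ and $\Pi=I-J/K$.

For fixed $(W,b)$, all features of class $k$ minimize the same strictly convex function. Hence $h_i^{(k)}=h_k$ at every global minimizer. Define

$$
\chi=\Big(\frac{\lambda_W}{n\lambda_H}\Big)^{1/4},\qquad u_k=\chi w_k,\qquad v_k=h_k/\chi,\qquad \lambda=K\sqrt{n\lambda_W\lambda_H},\qquad\beta=K\lambda_b .
$$

Let $U,V\in\mathbb R^{K\times d}$ have rows $u_k,v_k$, and set $Z=UV^T$ and $X=Z-b\mathbf 1^T$. Thus $Z_{jk}=w_j^Th_k$. Minimizing (2) is the same as minimizing

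$$
F(U,V,b)=Kf=L(X)+\frac\lambda2\big(\|U\|^2+\|V\|^2\big)+\frac\beta2\|b\|^2,\qquad L(X)=\sum_k\mathcal L(X_{\cdot k},k).\tag{3}
$$

The function $F$ is coercive for BCE, and for CE when $\beta>0$, so minimizers exist. Two points are *equivalent* if they differ by an orthogonal map of $\mathbb R^d$ and a relabeling of the classes. For $\lambda<1$ put

$$
R=\log(1/\lambda),\qquad \theta=\beta R/\lambda .
$$

The number $\theta$ measures the effective bias decay. It is zero for a free bias, and it tends to infinity when $\lambda_W=\lambda_H=\lambda_b\to0$. All limits are taken with $K$, $d$ and $n$ fixed.

In this notation, Theorem 3.2 of Li et al. (2025) asserts that, for $d\ge K-1$, every BCE minimizer satisfies

$$
U=V,\qquad VV^T\text{ is a multiple of }\Pi,\qquad b=b^\star\mathbf 1,\tag{4}
$$

where $b^\star$ solves a scalar equation.

### 3.2 Neural collapse with BCE and CE for $K/2\le d\le K-2$

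Put

$$
m=K-d,\qquad s=K-2m,\qquad c=\sqrt{2m/K}.
$$

Split the classes into a set $S=\{i+,\,i-:1\le i\le m\}$ of $m$ pairs and a set $T$ of $s$ unpaired classes. Take orthonormal vectors $e_0,e_1,\dots,e_m$. Take vectors $t_k$, $k\in T$, orthogonal to all of them and with Gram matrix $I_s-\mathbf 1\mathbf 1^T/s$. Together these vectors span $\mathbb R^d$. If $s=0$, omit $e_0$ and everything involving $T$.

A *paired configuration* is a point of the form

$$
\begin{aligned}
u_{i\pm}&=\pm\alpha e_i+\mu_Se_0,& v_{i\pm}&=\pm\alpha e_i+\nu_Se_0,& b_{i\pm}&=b_S,\\
u_k&=\alpha't_k+\mu_Te_0,& v_k&=\alpha't_k+\nu_Te_0,& b_k&=b_T\quad(k\in T).
\end{aligned}\tag{5}
$$

Let $(U_0,V_0)$ be given by

$$
\alpha=\alpha'=1,\qquad\mu_S=0,\qquad\mu_T=\sqrt{c/s},\qquad\nu_S=-\tfrac1K\sqrt{s/c},\qquad\nu_T=c\sqrt{c/s}.
$$

Let $A_0$ be the adjacency matrix of the matching $i+\leftrightarrow i-$. Using $1-c^2=s/K$, one checks that

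$$
Z_0:=U_0V_0^T=(I-A_0)\Pi,\qquad \Lambda:=U_0^TU_0=V_0^TV_0\succ0,\qquad\|Z_0\|_*=\operatorname{tr}\Lambda=K-1+c.\tag{6}
$$

**Theorem 3.1.** *Let $K/2\le d\le K-2$. There is $\epsilon_0=\epsilon_0(K,d)>0$ with the following properties.*

*(BCE) If $\lambda<\epsilon_0$ and $0\le\theta<\epsilon_0$, the global minimizer is unique up to equivalence and is a paired configuration. As $\lambda\to0$ and $\theta\to0$, it can be chosen so that*

$$
\frac{(U,V)}{\sqrt{2R}}\to(U_0,V_0),\qquad\frac{b_S}R\to1,\qquad\frac{b_T}R\to1-\frac2K,\qquad\frac{\min F}{2\lambda R}\to K-1+c .
$$

*(CE) If $\lambda<\epsilon_0$ and $\theta>1/\epsilon_0$, the global minimizer is unique up to equivalence and is a paired configuration. As $\lambda\to0$ and $\theta\to\infty$, it can be chosen so that*

$$
\frac{(U,V)}{\sqrt R}\to(V_0,U_0),\qquad\frac bR\to0,\qquad\frac{\min F}{\lambda R}\to K-1+c .
$$

**Proof.** See Section A. Theorem 3.2 identifies the limit. A rigidity argument then shows that the form (5) holds exactly at positive weight decay. ∎

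**Theorem 3.2.** *Let $2\le m\le K/2$, and let $A$ be an entrywise nonnegative $K\times K$ matrix with zero diagonal. If $(I-A)\Pi$ has rank at most $K-m$, then*

$$
\|(I-A)\Pi\|_*\ \ge\ K-1+\sqrt{2m/K}.
$$

*Equality holds exactly when $A$ is the adjacency matrix of a matching with $m$ edges.*

**Proof.** See Section B. The matrix $A$ is not assumed to be symmetric. ∎

**The decision scores.** For BCE, $X/R\to2I-J-2A_0$. Positive scores are asymptotic to $R$, scores between partners to $-3R$, and all other scores to $-R$. Any $m$ orthogonal centered unit simplices with $U=V$ have the same margin as $(U_0,V_0)$. Their nuclear norm is $K$, so they are strictly worse when $K<2d$.

**Norms and self-duality.** Suppose $K<2d$. The rows of $U_0$ have squared norm $1$ on $S$ and $1-(1-c)/s$ on $T$. Those of $V_0$ have squared norms $1+s/(cK^2)$ and $1-1/K$. Centering does not restore self-duality, because $\Pi U_0$ is $V_0$ compressed by the factor $c<1$ along $e_0$.

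### 3.3 Neural collapse with BCE for $d\ge K-1$

Let $K\ge3$ and $0<\lambda<1$. For $0\le g\le\lambda$, put $q=(\lambda+g)/K$, $p=q+1-\lambda$, and

$$
a(g)=\operatorname{logit}p-\operatorname{logit}q,\qquad\tau(g)=-\frac{\operatorname{logit}p+(K-1)\operatorname{logit}q}K,
$$

where $\operatorname{logit}x=\log\frac x{1-x}$.

**Theorem 3.3.** *Define $g,b^\star,\gamma$ as follows.*

*(i) If $\beta\tau(\lambda)\le\lambda$ and $d\ge K-1$, let $g\in[0,\lambda]$ be the unique root of $g=\beta\tau(g)$, and put $b^\star=\tau(g)$ and $\gamma=0$.*

*(ii) If $\beta\tau(\lambda)>\lambda$ and $d\ge K$, put $g=\lambda$, $b^\star=\lambda/\beta$ and $\gamma=\tau(\lambda)-\lambda/\beta>0$.*

*In both cases the BCE minimizer is unique up to an orthogonal map, and*

$$
u_k=\sqrt{a(g)}\,t_k-\sqrt\gamma\,e,\qquad v_k=\sqrt{a(g)}\,t_k+\sqrt\gamma\,e,\qquad b=b^\star\mathbf 1.\tag{7}
$$

*Here $t_1,\dots,t_K$ have Gram matrix $\Pi$, and $e$, needed only in (ii), is a unit vector orthogonal to them.*

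**Theorem 3.4.** *Let $d=K-1$, $K\ge16$ and $a=(K-2)/(K-4)$. Let $A_1$ be the adjacency matrix of the single edge $\{1,2\}$. As $\lambda\to0$ and $\theta\to\infty$, the BCE minimizers satisfy, after relabeling,*

$$
\frac ZR\to Z^\dagger:=2I-J-2aA_1,\qquad\frac{\|h_1-h_2\|^2}{\|h_3-h_4\|^2}\to1+a>2 .
$$

**Proof.** Both theorems are proved in Section C. ∎

**The classifier bias.** For $d\ge K$, assertion (4) holds if and only if $\beta\tau(\lambda)\le\lambda$. For small $\lambda$, this threshold is $\theta\approx K/(K-2)$. Above it, the model spends one dimension on a common offset that replaces part of the bias. The centered vectors still form an ETF when $d\ge K$. When $d=K-1$ there is no spare dimension, and Theorem 3.4 shows that the ETF can fail even after centering.

The gap in the proof of Li et al. (2025) is in the lower bound. It applies the AM–GM inequality with a constant $c_4$ that must be positive, and later gives $c_4$ a negative value.

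## 4. Comparison with published experiments

We ran no new training. Li et al. (2025) report results for ResNet18 trained on MNIST with BCE and AdamW, using $\lambda_W=\lambda_H=5\times10^{-4}$. Following them, we take $n$ to be the batch size divided by $K$, so $n=12.8$. The threshold of Theorem 3.3 is then $\lambda_b\approx3.85\times10^{-4}$. The table lists the runs above this threshold in their sweep over $\lambda_b$, as predicted / reported means.

| $\lambda_b$ | bias | positive score $Z_{kk}$ | negative score $Z_{jk}$ |
|---|---|---|---|
| $5\times10^{-1}$ | 0.0036 / 0.0036 | 4.236 / 4.240 | −5.626 / −5.632 |
| $5\times10^{-2}$ | 0.0358 / 0.0358 | 4.268 / 4.270 | −5.594 / −5.598 |
| $5\times10^{-3}$ | 0.3578 / 0.3577 | 4.590 / 4.593 | −5.272 / −5.275 |
| $5\times10^{-4}$ | 3.578 / 3.551 | 7.810 / 7.787 | −2.052 / −2.082 |

No parameter was fitted. Assertion (4) would instead require $Z_{jk}=-Z_{kk}/9$. Their SGD runs agree less well at small $\lambda_b$, where the final bias still depends on its initialization.

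## 5. Discussion

**The size of the weight decay.** The constant $\epsilon_0$ comes from compactness and is not explicit. We do not determine the minimizers at larger weight decay when $d\le K-2$.

**Other regimes.** For $d\le K-2$, Theorem 3.1 does not cover BCE with strong bias decay or CE with a free bias. For $d=K-1$ above the threshold, we know only the limit in Theorem 3.4. The range $d<K/2$ and imbalanced data are not treated.

## 6. Conclusions

In the regimes of Theorem 3.1, BCE and CE respond to a shortage of dimensions by pairing $2(K-d)$ classes and placing the rest on a displaced simplex. In the limit, the two losses exchange the roles of features and classifiers. With enough dimensions, BCE gives a self-dual centered simplex exactly when the bias decay does not exceed an explicit threshold.

---

# Supplementary Material

We use four standard facts.

- $\|UV^T\|_*\le\frac12(\|U\|^2+\|V\|^2)$.
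- $\operatorname{tr}(OB)\le\|B\|_*$ for orthogonal $O$, and $\operatorname{tr}B=\|B\|_*$ only if $B$ is symmetric.
- The moduli of the eigenvalues of $B$ sum to at most $\|B\|_*$ (Weyl), and $\|B\|_*\le\sum|B_{jk}|$.
- A nonnegative square matrix has a nonnegative eigenvector for its spectral radius (Perron–Frobenius).

## A. Proof of Theorem 3.1

We use Theorem 3.2 and Lemmas A.1 and A.2 below. Steps 1–4 treat BCE along an arbitrary sequence with $\lambda\to0$ and $\theta\to0$.

**Step 1: the limit.** Call a sequence of points *good* if $F\le2\lambda R(K-1+c+o(1))$. Put $(b_0)_j=2(Z_0)_{jj}-1$. The point

$$
(\sqrt{2R}\,U_0,\ \sqrt{2R}\,V_0,\ Rb_0)\tag{8}
$$

has $X=R(2I-J-2A_0)$. Its loss is at most $K^2\lambda$, and its bias penalty is $O(\theta\lambda R)$. So (8) is good, and therefore so are the global minimizers.

Take any good sequence. Then $(U,V)/\sqrt{2R}$ is bounded. Every loss term is $O(\lambda R)$, so

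$$
X_{jj}\ge R-o(R),\qquad X_{jk}\le-R+o(R)\quad(j\ne k).\tag{9}
$$

Hence $b/R$ is bounded too. Let $(\bar U,\bar V,\bar b)$ be a subsequential limit of the rescaled points, and put $\bar Z=\bar U\bar V^T$.

By (9), $A_{jk}:=\bar Z_{jj}-\bar Z_{jk}-1\ge0$ for $j\ne k$. With $A_{jj}=0$, the matrix $(I-A)\Pi=\bar Z\Pi$ has rank at most $d$. Theorem 3.2 gives

$$
K-1+c\ge\tfrac12(\|\bar U\|^2+\|\bar V\|^2)\ge\tfrac12(\|\bar U\|^2+\|\Pi\bar V\|^2)\ge\|\bar Z\Pi\|_*\ge K-1+c .
$$

Thus $\Pi\bar V=\bar V$, and after relabeling $A=A_0$ and $\bar Z=Z_0$. This also proves the formula for $\min F$.

The factorization $\bar U\bar V^T$ has minimal norm. Differentiating along $(\bar Ue^{tC},\bar Ve^{-tC^T})$ for arbitrary $C$ gives $\bar U^T\bar U=\bar V^T\bar V$. By Lemma A.1(c), $(\bar U,\bar V)=(U_0,V_0)$ up to an orthogonal map. Each row of $A_0$ has an off-diagonal zero, so (9) forces $\bar b=b_0$.

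**Step 2: a symmetric critical point.** Let $\Gamma$ be the group of permutations preserving $A_0$. Each $\pi\in\Gamma$ defines an orthogonal map $O_\pi$ that fixes $e_0$ and permutes the vectors $\pm e_i$ and $t_k$ accordingly. The function $F$ is invariant under the isometries

$$
(u_k,v_k,b_k)_k\mapsto(O_\pi^{-1}u_{\pi(k)},\,O_\pi^{-1}v_{\pi(k)},\,b_{\pi(k)})_k .
$$

The stabilizer of $i\pm$ fixes exactly $\operatorname{span}(e_0,e_i)$, and that of $k\in T$ fixes exactly $\operatorname{span}(e_0,t_k)$. So the fixed subspace consists of the points (5), except that $U$ and $V$ may have different coefficients $\alpha,\alpha'$.

Let $(U^\star,V^\star,b^\star)$ minimize $F$ on this subspace. The gradient at a fixed point lies in the subspace, so this is a critical point of $F$. It is good, because (8) lies in the subspace.

Since $m\ge2$, the only $\Gamma$-invariant matching with $m$ edges is $A_0$. Step 1 therefore gives $Z^\star/(2R)\to Z_0$ and $b^\star/R\to b_0$. In particular, the two values of $\alpha$ eventually have a positive product. They have equal squares by Lemma A.1(a), so they coincide. The same holds for $\alpha'$, which matters only if $s\ge2$.

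Thus the point is a paired configuration. After changing the signs of the frame vectors if necessary, $(U^\star,V^\star)/\sqrt{2R}\to(U_0,V_0)$.

**Step 3: its gradient.** Put $G=-\nabla L(X^\star)/\lambda=(I-P)/\lambda$, where $P$ is the entrywise sigmoid of $X^\star$. The diagonal of $G$ is positive and its other entries are negative. By (9) and Lemma A.1(a),

$$
(R-o(R))\sum_{j,k}|G_{jk}|\le\langle G,X^\star\rangle=\|U^\star\|^2+\tfrac\beta\lambda\|b^\star\|^2=O(R).
$$

So $G$ is bounded. Any limit point $G_0$ is $\Gamma$-invariant and satisfies $G_0V_0=U_0$. It satisfies $G_0\mathbf 1=0$, because $G\mathbf 1=-\beta b^\star/\lambda=O(\theta)$. It vanishes at the partner positions $(i\pm,i\mp)$, where $X^\star=-3R+o(R)$.

Let

$$
N=\{x:\ x_T=0,\ x_{i+}=x_{i-}\text{ for all }i,\ \mathbf 1^Tx=0\},
$$

with orthogonal projection $\Pi_N$. The columns of $V_0$ and $\mathbf 1$ span $N^\perp$. A $\Gamma$-invariant matrix acts on $N$ as a scalar: its rows in $T$ are constant on $S$, and its $S\times S$ block has one diagonal value, one partner value and one other value. Hence $G_0$ is $G_1:=U_0\Lambda^{-1}V_0^T$ plus a multiple of $\Pi_N$.

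Row $i\pm$ of $G_1$ has $\frac12$ on the diagonal, $-\frac12$ at the partner, and zeros elsewhere. The $T\times S$ entries of $G_1$ equal $-1/(Kc)$, and its $T\times T$ block is $I_s-(1-c)\mathbf 1\mathbf 1^T/s$. The partner entries of $\Pi_N$ are $\frac12-\frac1{2m}$. Therefore

$$
G\to G_0=G_1+\tfrac m{m-1}\Pi_N .
$$

Let $\Omega$ consist of all positions in the rows of $T$, together with all positions of $S\times S$ other than the partner positions. Then $G_0$ is nonzero everywhere on $\Omega$.

**Step 4: exactness.** Suppose that, along a subsequence, some global minimizer $(U,V,b)$ is not equivalent to $(U^\star,V^\star,b^\star)$. Pass to a further subsequence and relabel it as in Step 1. Write $\dot U=U-U^\star$, and similarly $\dot V,\dot b,\dot X$. Apply to $(U,V)$ the orthogonal map that minimizes $\rho=\|(\dot U,\dot V)\|$. Then $\rho=o(\sqrt R)$, and $U^{\star T}\dot U+V^{\star T}\dot V$ is symmetric.

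By Lemma A.1(b),

$$
0\le D(X,X^\star)+\tfrac\beta2\|\dot b\|^2\le-\lambda Q_G(\dot U,\dot V)=O(\lambda\rho^2).\tag{10}
$$

If $\rho=0$, strict convexity of $L$ gives $\dot b=0$, which is excluded. So $\rho>0$.

For $\phi(x)=\log(1+e^x)$ we have $|\phi'''|\le\phi''$. Integrating gives

$$
\phi(x+h)-\phi(x)-\phi'(x)h\ge\phi''(x)(e^{-|h|}-1+|h|)\ge\tfrac13\phi''(x)\min(h^2,|h|).\tag{11}
$$

On $\Omega$, the quantity $\phi''(X^\star_{jk})=\lambda|G_{jk}|(1-\lambda|G_{jk}|)$ is at least a positive constant times $\lambda$. So (10) and (11) give

$$
\dot X_{jk}=O(\rho+\rho^2)=o(\rho\sqrt R)\qquad\text{for }(j,k)\in\Omega .
$$

Now $\dot X=\dot UV^{\star T}+U^\star\dot V^T+\dot U\dot V^T-\dot b\mathbf 1^T$. Take differences within a row, divide by $\rho\sqrt{2R}$, and pass to a limit point $(\xi,\zeta)$ of $(\dot U,\dot V)/\rho$. This pair has norm one and satisfies the three hypotheses of Lemma A.2, a contradiction.

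The parameter sequence was arbitrary, so $\epsilon_0$ exists for BCE.

**Step 5: CE.** Let $\lambda\to0$ and $\theta\to\infty$. Call a sequence good if $F\le\lambda R(K-1+c+o(1))$, and replace (8) by $(\sqrt RV_0,\sqrt RU_0,0)$. A good sequence has $\|b\|^2=O(R^2/\theta)=o(R^2)$ and $X_{kk}-X_{jk}\ge R-o(R)$ for $j\ne k$. So the arguments of Steps 1 and 2 apply to $Z^T/R$, with $U$ and $V$ exchanged and with $b/R\to0$.

In Step 3, $P$ is now the columnwise softmax. Then $\mathbf 1^TG=0$, and

$$
\sum_{j\ne k}|G_{jk}|(X^\star_{kk}-X^\star_{jk})=\langle G,X^\star\rangle=O(R),
$$

so $G$ is bounded. The partner margins are $2R+o(R)$, so the partner entries of $G$ tend to zero. As before, $G^T\to G_0$.

In Step 4, inequality (10) gives $\|\dot b\|=O(\rho\sqrt{R/\theta})$. Hence $\rho>0$ and $\dot b=o(\rho\sqrt R)$. Column $k$ contributes to $D$ the Kullback–Leibler divergence of $P_{\cdot k}$ from the softmax of $X_{\cdot k}$. By the chain rule, this is at least $P_{jk}+P_{kk}$ times the divergence conditioned on $\{j,k\}$. By (11), it is therefore at least

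$$
\tfrac13P_{jk}P_{kk}\min(h^2,|h|),\qquad h=\dot X_{jk}-\dot X_{kk}.
$$

Here $P_{jk}=\lambda|G_{jk}|$ and $P_{kk}\to1$. So $h=o(\rho\sqrt R)$ whenever $(k,j)\in\Omega$. A limit point of $(\dot V,\dot U)/\rho$ again contradicts Lemma A.2. ∎

**Lemma A.1.** *Let $(U^\star,V^\star,b^\star)$ be a critical point of (3), and put $G=-\nabla L(X^\star)/\lambda$.*

*(a) We have $U^\star=GV^\star$, $V^\star=G^TU^\star$, $\lambda G\mathbf 1=-\beta b^\star$ and $U^{\star T}U^\star=V^{\star T}V^\star$.*

*(b) For every $(U,V,b)$,*

$$
F(U,V,b)-F(U^\star,V^\star,b^\star)=D(X,X^\star)+\lambda Q_G(U-U^\star,V-V^\star)+\tfrac\beta2\|b-b^\star\|^2,
$$

*where*

$$
D(X,X^\star)=L(X)-L(X^\star)-\langle\nabla L(X^\star),X-X^\star\rangle\ge0,\qquad Q_G(\xi,\zeta)=\tfrac12\|\xi\|^2+\tfrac12\|\zeta\|^2-\langle\xi,G\zeta\rangle .
$$

*(c) Any pair with $U^TU=V^TV$ is determined by $Z=UV^T$ up to an orthogonal map.*

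**Proof.** (a) The first three equations say that the gradient vanishes. Both sides of the fourth equal $U^{\star T}GV^\star$.

(b) The function $F-D(X,X^\star)$ is a quadratic polynomial in $(U,V,b)$. Its gradient vanishes at the critical point, and its quadratic part is the one displayed. Convexity of $L$ gives $D\ge0$.

(c) We have $(UU^T)^2=ZZ^T$ and $(VV^T)^2=Z^TZ$. So $Z$ determines the Gram matrix of all $2K$ vectors. ∎

**Lemma A.2.** *Let $\xi,\zeta\in\mathbb R^{K\times d}$ satisfy the following conditions.*

1. *Within each row, the entries of $\xi V_0^T+U_0\zeta^T$ in positions of $\Omega$ are equal.*
2. *$Q_{G_0}(\xi,\zeta)\le0$.*
3. *$U_0^T\xi+V_0^T\zeta$ is symmetric.*

*Then $\xi=\zeta=0$.*

**Proof.** Let $u_j,v_j,\xi_j,\zeta_j$ denote the rows of $U_0,V_0,\xi,\zeta$. The entries in condition 1 are $\xi_j\cdot v_k+u_j\cdot\zeta_k$. Put

$$
\bar\xi_i=\tfrac12(\xi_{i+}+\xi_{i-}),\qquad\bar\zeta_i=\tfrac12(\zeta_{i+}+\zeta_{i-})-\tfrac1{2m}\sum_{j\in S}\zeta_j ,
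$$

so that $\sum_i\bar\zeta_i=0$. For $l\ne i$, make three comparisons.

- In a row $k\in T$, compare the average over columns $i\pm$ with the average over $l\pm$. This gives $u_k\cdot(\bar\zeta_i-\bar\zeta_l)=0$, hence $u_k\cdot\bar\zeta_i=0$. These $u_k$ span the orthogonal complement of $e_1,\dots,e_m$, so $\bar\zeta_i\in\operatorname{span}(e_1,\dots,e_m)$.
- Add rows $i+$ and $i-$, and compare columns $l+$ and $l-$. This gives $\bar\xi_i\cdot e_l=0$.
- In each row $i\pm$, compare the diagonal entry with the average over columns $l\pm$. The two equations give $e_i\cdot(\bar\xi_i+\bar\zeta_i-\bar\zeta_l)=0$. Averaging over $l\ne i$ gives $e_i\cdot\bar\xi_i=-\frac m{m-1}e_i\cdot\bar\zeta_i$.

Therefore

$$
\langle\xi,\Pi_N\zeta\rangle=2\sum_i\bar\xi_i\cdot\bar\zeta_i=-\tfrac{2m}{m-1}\sum_i(e_i\cdot\bar\zeta_i)^2\le0 .
$$

Condition 2 now yields

$$
0\ge Q_{G_1}(\xi,\zeta)=\tfrac12\|\xi-G_1\zeta\|^2+\tfrac12\big(\|\zeta\|^2-\|G_1\zeta\|^2\big).
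$$

The matrix $G_1^TG_1$ is the orthogonal projection onto the column space of $V_0$. So $\zeta=V_0C$ and $\xi=U_0C$ for some $C$.

Put $E=C+C^T$. The entries in condition 1 are now $u_j^TEv_k$. The differences of the $v_k$ span $\mathbb R^d$, so $Eu_j=0$ for $j\in T$. Row $i+$ then gives $e_i^TEe_i=e_i^TEe_l=-e_i^TEe_l$. Hence $E=0$, and $C$ is skew-symmetric. By condition 3, $\Lambda C$ is symmetric. Thus $\langle C,\Lambda C\rangle=0$, and $C=0$. ∎

## B. Proof of Theorem 3.2

Notation introduced in this section is local. Put $c=\sqrt{2m/K}$, $Z=(I-A)\Pi$ and $r=A\mathbf 1$. Matchings attain the bound, by (6). It therefore suffices to assume

$$
\|Z\|_*\le K-1+c\tag{12}
$$

and to prove that $A$ is a matching with $m$ edges.

Since $\operatorname{tr}Z=K-1+\mathbf 1^Tr/K$, we have $r_j\le Kc$ for every $j$. By the rank assumption, $N=\{x\perp\mathbf 1:Ax=x\}$ has dimension at least $m-1\ge1$.

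**Step 1: an extremal vector.** Among all $y\in[0,1]^K$ with $Ay\ge y$, choose one that maximizes $Y=\mathbf 1^Ty$. For $0\ne x\in N$ the vector $|x|/\|x\|_\infty$ is admissible, so $Y\ge1$. Define

$$
S=\{j:y_j=1\},\quad T=S^c,\quad z=\mathbf 1-y,\quad\delta=Ay-y,\quad\eta=\frac{\mathbf 1^T\delta}Y,\quad\sigma=\Big(1-\frac{\|z\|^2}K\Big)^{1/2}.
$$

Then $Y\le K\sigma^2$, because $y_k\le1-z_k^2$.

Maximality has two consequences. First, $\delta_k=0$ for $k\in T$, since otherwise $y_k$ could be increased. Second, $A_{TT}$ has spectral radius below one, since otherwise a small multiple of its Perron vector could be added to $y$. In particular, $S\ne\emptyset$.

Thus the matrices

$$
H=(I-A_{TT})^{-1}A_{TS},\qquad C=A_{SS}+A_{ST}H
$$

are nonnegative, with $C=A$ if $T$ is empty. Whenever $(Ax)_T=x_T$, we have $x_T=Hx_S$ and $Cx_S=(Ax)_S$. Hence $H\mathbf 1=y_T$ and $C\mathbf 1=\mathbf 1+\delta_S$.

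Restriction to $S$ maps $N$ injectively into $\ker(C-I)$. A Perron vector of $C$ is not in the image, since it would extend to a nonzero nonnegative vector orthogonal to $\mathbf 1$. So $C$ has $m$ independent eigenvectors with real eigenvalues at least one. Summing $|\omega|+\operatorname{Re}\omega$ over its eigenvalues $\omega$ gives

$$
2m\le\mathbf 1^TC\mathbf 1+\operatorname{tr}C=\sum_{j\in S}(1+\delta_j+C_{jj}).\tag{13}
$$

**Step 2: a lower bound on $\sigma+\eta$.** For $(j,k)\in S\times T$, put

$$
\kappa_{jk}=\frac{A_{jk}}{(1+\delta_j)(1+z_k)} .
$$

Call the pair *heavy* if $\kappa_{jk}\ge1$. Let $\kappa$ be the maximum of $1$ and all the $\kappa_{jk}$, and let $\varepsilon=1-1/\kappa\in[0,1)$.

For $j\in S$, put $x_j=\sum_{k\in T}(1+z_k)H_{kj}$. Since $H\mathbf 1=y_T$,

$$
\sum_{j\in S}(1+x_j)=\sum_k(1-z_k^2)=K\sigma^2 .
$$

Both $C_{jj}\le1+\delta_j$ and $C_{jj}=\sum_{k\in T}A_{jk}H_{kj}\le(1+\delta_j)\kappa x_j$ hold. So $C_{jj}\le\delta_j+w_j$, where $w_j=\min(1,\kappa x_j)$. Moreover,

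$$
1+x_j\ge1+w_j-\varepsilon w_j\ge(1-\varepsilon/2)(1+w_j).
$$

Inserting these bounds in (13) gives $2m(1-\varepsilon/2)\le K\sigma^2+2Y\eta$. Since $Y\le K\sigma^2$ and $\sigma\le1$,

$$
c^2(1-\varepsilon/2)\le\sigma^2(1+2\eta)\le(\sigma+\eta)^2-\eta^2.\tag{14}
$$

As $\sqrt{1-\varepsilon/2}\ge1-\varepsilon/3$ and $c\le1$, it follows that

$$
\sigma+\eta\ge c-\varepsilon/3.\tag{15}
$$

**Step 3: a certificate.** Put $t=1/(1+\sigma)$ and

$$
\Phi=I-\frac1Y(\mathbf 1-tz)y^T-\frac tKz\mathbf 1^T .
$$

Then $\Phi\mathbf 1=0$, and

$$
\|\mathbf 1-tz\|^2=K-2t(K-Y)+t^2K(1-\sigma^2)=2tY .
$$

For $v\perp\mathbf 1$ we have $v\cdot(\mathbf 1-tz)=t\,v\cdot y$, so

$$
\|\Phi v\|^2=\|v\|^2-\frac{2t(v\cdot y)^2}Y+\frac{2tY(v\cdot y)^2}{Y^2}=\|v\|^2 .
$$

Thus $\Phi^T\Phi=\Pi$, and $B=Z\Phi^T=(I-A)\Phi^T$ has $\|B\|_*=\|Z\|_*$. Explicitly,

$$
B=I-A+\frac1Y\delta(\mathbf 1-tz)^T+\frac tK(r-\mathbf 1)z^T.\tag{16}
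$$

Since $\delta_iz_i=0$ and $r\ge Ay\ge y$,

$$
B_{ii}\ge\ell_i:=1+\frac{\delta_i}Y-\frac{tz_i^2}K>0 .
$$

Summing, and using $t(1-\sigma^2)=1-\sigma$, we obtain

$$
\|Z\|_*\ge\operatorname{tr}B\ge\sum_i\ell_i=K-1+\sigma+\eta.\tag{17}
$$

By (12), $\sigma+\eta\le c\le1$. Then (14) gives $3\sigma^2\ge c^2/2$. Hence $\sigma\ge c/3$ and $tc\le3/4$.

**Step 4: no pair is heavy.** Suppose that some pair is heavy, and choose $(j,k)$ with $\kappa_{jk}=\kappa$. From $A_{jk}y_k\le(Ay)_j=1+\delta_j$ we get $\kappa(1-z_k^2)\le1$. That is, $z_k^2\ge\varepsilon$.

We also have $A_{kj}\le(Ay)_k=1-z_k$. Using (16), $Y\ge1$, $r_j\le Kc$ and $tc\le3/4$, we find

$$
B_{kj}=-A_{kj}\ge-1+z_k,\qquad B_{jk}\le-(1+\delta_j)(1+z_k)+\delta_j+\tfrac34z_k .
$$

Consequently,

$$
\Delta:=B_{kj}-B_{jk}\ge(\tfrac54+\delta_j)z_k\ge\tfrac54\big(1+\tfrac{\delta_j}2\big)z_k,\qquad\Sigma:=\ell_j+\ell_k\le2\big(1+\tfrac{\delta_j}2\big).
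$$

Maximizing $\operatorname{tr}(OB)$ over rotations $O$ of the $(j,k)$ coordinate plane gives

$$
\|B\|_*\ge\sum_{i\ne j,k}B_{ii}+\sqrt{(B_{jj}+B_{kk})^2+\Delta^2}\ge\sum_i\ell_i+\sqrt{\Sigma^2+\Delta^2}-\Sigma .
$$

The function $\sqrt{\Sigma^2+\Delta^2}-\Sigma$ decreases in $\Sigma$, increases in $\Delta\ge0$, and is homogeneous of degree one. Since $0<z_k\le1$, it is at least

$$
\sqrt{4+\tfrac{25}{16}z_k^2}-2>\frac{z_k^2}3\ge\frac\varepsilon3 .
$$

With (15) and (17), this gives $\|Z\|_*>K-1+c$, contradicting (12).

**Step 5: the structure of $A$.** We now have $\varepsilon=0$. Inequality (14) and $\sigma+\eta\le c$ force $\eta=0$ and $\sigma=c$. So $\delta=0$, and (13) becomes

$$
2m\le\sum_{j\in S}(1+C_{jj})\le\sum_{j\in S}(1+x_j)=2m .
$$

As $A_{jk}<1+z_k$ on $S\times T$, equality requires $H=0$. Hence $y_T=0$ and $|S|=2m$.

Equality also holds throughout (17). So $B$ is symmetric, and $r_k=y_k=0$ for $k\in T$. For $j\in S$ and $k\in T$, the equation $B_{jk}=B_{kj}=0$ reads $A_{jk}=t(r_j-1)/K$. Also $\sum_{k\in T}A_{jk}=r_j-1$, because $(Ay)_j=1$. Since $t|T|<K$, these equations force $A_{ST}=0$.

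It remains to identify $A_{SS}=C$. This is a symmetric stochastic matrix with zero diagonal, and its eigenvalue $1$ has multiplicity at least $m$. Its graph therefore has at least $m$ components, each with at least two of the $2m$ vertices. It is a perfect matching of $S$ with unit weights. ∎

## C. Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3.** The function $\tau$ is strictly decreasing. At $g=0$ we have $1-p=(K-1)q\ge q$ and $q<\frac12$, so $K\tau(0)\ge-(K-2)\operatorname{logit}q>0$. Hence the root in (i) exists and is unique.

In both cases $g=\beta b^\star$ and $b^\star+\gamma=\tau(g)$. The point (7) has $X=a(g)\Pi-\tau(g)J$. Its diagonal entries are $\operatorname{logit}p$, and its other entries are $\operatorname{logit}q$. Therefore

$$
G=-\frac{\nabla L(X)}\lambda=\Pi-\frac g\lambda\,\frac JK .
$$

Since $\gamma=0$ or $g=\lambda$, we have $U=GV$ and $V=G^TU$. Also $\lambda G\mathbf 1=-\beta b^\star\mathbf 1$. So (7) is a critical point.

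As $0\le g\le\lambda$, the operator norm of $G$ is one, and $Q_G\ge0$. By Lemma A.1(b), the point is a global minimizer. Since $L$ is strictly convex, every other minimizer has the same $X$.

If $\beta>0$, it also has the same $b$, and hence the same $Z$. If $\beta=0$, every critical point has $V^T\mathbf 1=U^TG\mathbf 1=0$, so $Z=X\Pi$ is again determined. Lemma A.1(a) and (c) give uniqueness. ∎

**Proof of Theorem 3.4.** The symmetric matrix $Z^\dagger$ has the following eigenvalues:

- $2+2a$ on $(1,-1,0,\dots,0)$;
- $2$ on the zero-sum vectors supported in $\{3,\dots,K\}$;
- $0$ on $(-\frac{K-4}2,-\frac{K-4}2,1,\dots,1)$;
- $-(K-4+2a)$ on $(a,a,1,\dots,1)$.

So it has rank $K-1$, and $\|Z^\dagger\|_*=3K-4+\frac8{K-4}$.

Factoring $RZ^\dagger$ through its singular value decomposition and taking $b=0$ gives $\min F\le\lambda R\|Z^\dagger\|_*+K^2\lambda$. At minimizers, therefore, (9) holds and $\|b\|^2=O(R^2/\theta)=o(R^2)$. The matrices $Z/R$ are bounded, and every limit point satisfies the hypotheses of Lemma C.1. This proves the first limit.

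By Lemma A.1, $VV^T=(Z^TZ)^{1/2}$. Hence $\|v_1-v_2\|^2/R\to4+4a$ and $\|v_3-v_4\|^2/R\to4$, which proves the second. ∎

**Lemma C.1.** *Let $K\ge16$. Suppose that $Z$ is singular, $Z_{kk}\ge1$, $Z_{jk}\le-1$ for $j\ne k$, and $\|Z\|_*\le\|Z^\dagger\|_*$. Then $Z=Z^\dagger$ after relabeling.*

**Proof.** Write $Z=2(I+E-A)-J$, where $E\ge0$ is diagonal and $A\ge0$ has zero diagonal. Put $r=A\mathbf 1$. Testing against a reflection gives, for every $w\ne0$,

$$
\|Z\|_*\ge\operatorname{tr}Z-\frac{2w^TZw}{\|w\|^2}=C_w+2\sum_iE_{ii}\Big(1-\frac{2w_i^2}{\|w\|^2}\Big)+\frac{4w^TAw}{\|w\|^2},\tag{18}
$$

where $C_w$ depends only on $w$. For $w=\mathbf 1$ we have $C_w=3K-4$. It follows that $\mathbf 1^Tr\le\frac{2K}{K-4}\le\frac83$ and $\operatorname{tr}E<1$.

Take a null vector $x\ne0$ of $Z$ with $\mathbf 1^Tx=2h\ge0$. Then

$$
(I+E-A)x=h\mathbf 1.\tag{19}
$$

If $x\ge0$, then $h>0$ and $x_i\ge h/2$ for all $i$, contradicting $\mathbf 1^Tx=2h$. So the negative part $\xi=\max(-x,0)$ is nonzero. Relabel so that $\xi_1\ge\xi_2\ge\cdots$. By (19), $(A\xi)_i\ge\xi_i+h$ whenever $\xi_i>0$. In particular, $\xi_2>0$.

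If $\xi_3\ge\xi_2/a$, then $a\le7/6$ gives

$$
r_1+r_2+r_3\ge\frac{\xi_1}{\xi_2}+\frac{\xi_2+\xi_3}{\xi_1}\ge2\sqrt{13/7}>\frac83,
$$

a contradiction. Hence $\xi_l<\xi_2/a$ for all $l\ge3$. For $w=(a,a,1,\dots,1)$, this implies

$$
w^TAw\ge a^2\Big(\frac{\xi_1+h}{\xi_2}+\frac{\xi_2+h}{\xi_1}\Big)+\sum_{i\ge3}r_i\ge a^2\Big(2+\frac{4h}{\xi_1+\xi_2}\Big)+\sum_{i\ge3}r_i.\tag{20}
$$

Put $M=\sum_i\max(x_i-h,0)$. From $\mathbf 1^Tx=2h$ we get $0<\xi_1+\xi_2\le(K-4)h+M$. For $x_i>h$, equation (19) gives $x_i-h\le r_i\max_lx_l\le r_i(h+M)$. So $\sum_{i\ge3}r_i\ge\vartheta:=M/(h+M)$, and

$$
w^TAw\ge a^2\Big(2+\frac{4(1-\vartheta)}{K-4}\Big)+\vartheta=2a^3+\vartheta\Big(1-\frac{4a^2}{K-4}\Big).
$$

The last bracket is positive for $K\ge16$.

For this $w$, the coefficients of the $E_{ii}$ in (18) are positive. Moreover, (18) is an equality at $Z^\dagger$, where $E=0$ and $w^TAw=2a^3$. The assumption $\|Z\|_*\le\|Z^\dagger\|_*$ therefore forces $E=0$, $M=0$, $r_i=0$ for $i\ge3$, $\xi_1=\xi_2=(K-4)h/2$, and equality in (20).

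Since $\xi_l<\xi_2/a$ strictly, equality in (20) requires $A_{1l}=A_{2l}=0$ for $l\ge3$. It then gives $A_{12}=A_{21}=1+h/\xi_1=a$. Thus $Z=Z^\dagger$. ∎
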